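# Soft Interventions and Counterfeit Causes

Claude

*Autonomous unpublished manuscript*

When mediators are confounded, an indirect path can imitate a direct cause, and independence tests under parametric interventions may be unable to expose the imitation. We ask how hard the interventions must be to expose it by other means. Suppose the graph is acyclic, every variable has at most $d$ measured parents, and each mediator takes its target value with probability at least $c>1/2$, given the cause and which earlier mediators took theirs. Whatever the latent variables, a randomized binary cause with at least $k$ mediators on every path to the outcome then has an effect of size $O(\theta^k/\sqrt k)$, where $\theta=2d\sqrt{c(1-c)}$. For mediators with at least three values and unrestricted confounding, the threshold $\theta=1$ is sharp. If $\theta>1$, some such graphs with arbitrarily long paths exactly reproduce the experimental distributions of a direct cause of fixed strength. If $\theta\le 1$, the exponential rate is optimal.

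**1. Introduction.** Eberhardt and Scheines (2007) place interventions on a continuum. At one end are structural interventions, which take complete control of a variable. At the other are parametric interventions, which leave it dependent on its other causes. They show that one parametric experiment determines a faithful, causally sufficient acyclic graph. They also give a confounded three-variable example (their Figure 6) in which a mediator imitates a direct edge in every independence test. Fixing the mediator structurally would expose the imitation. Where on the continuum does the imitation stop working?

Later work has mostly treated the two ends. Kocaoglu et al. (2019) characterize what independence and invariance tests reveal under soft interventions with latent variables. Zhou, Elahi, and Kocaoglu (2025) treat hard interventions, and Mazaheri, Zhang, and Uhler (2026) test edges by intervening on sets that cut the indirect paths. Evans (2018) gives all the equality constraints of discrete latent variable models. Evans (2021) shows how complete an imitation can be: two nonadjacent, suitably confounded variables can be equal while all the other variables are independent noise.

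Inequality constraints set limits on such imitations. For a fixed graph with unrestricted confounding they can in principle be found by a very large linear program, as in Balke and Pearl (1997). The explicit general results are the instrumental inequality (Pearl 1995) and its extensions (Evans 2012; Finkelstein et al. 2021). These use one set of mediators that cuts all paths, and they do not improve as the paths get longer. Bounds that do decay with distance are known for noisy circuits and Bayes nets (Evans and Schulman 1999; Polyanskiy and Wu 2017). But they need the noise at each variable to be exogenous. A parametric intervention gives no such assurance, since its success may depend on latent causes.

We prove that decay survives arbitrary confounding, provided the observed success rate of the interventions is high enough. Our main result, Theorem 3, finds the exact rate required for graphs with a bounded number of parents and mediators with at least three values. The tolerable failure rate is about $1/(4d^2)$, whereas with exogenous failures any rate below $1/d$ suffices.

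**2. Causal Discovery along the Continuum.** Let $G$ be a finite directed acyclic graph over the measured variables. It contains a cause $X\in\{+1,-1\}$ without parents, an outcome $Y$ without children, and a set $V$ of other variables, which we call *mediators*. There is no edge $X\to Y$, and $G^+$ denotes $G$ with that edge added. All paths are directed. A *chain* is a graph consisting of a single path from $X$ to $Y$.

Each mediator $v$ has a value $M_v$ and an *on/off* intervention variable $I_v$. A *model on $G$* is a system of equations

$$M_v=f_v(\mathrm{parents}(v),I_v,\lambda),\qquad Y=f_Y(\mathrm{parents}(Y),\lambda),$$

with the following properties:

- $\lambda$ collects all latent variables and noise, and its distribution is unrestricted.
- $X$, $\lambda$, and the vector of intervention variables are mutually independent.
- $I_v$ enters only the equation for $v$, where it may interact with the parents and with $\lambda$.

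We do not assume faithfulness.

An experiment sets the intervention variables, possibly at random, and names a *target* value for each mediator $v$, which may depend on $I_v$. A mediator *hits* if it takes its target value and otherwise *misses*. The experiment has *hardness at least $c$* if, in some fixed ordering of $V$,

$$\mathrm P(v\text{ hits}\mid X,\ \text{which earlier mediators hit})\ge c\quad\text{for every }v.$$

This is a property of the observed distribution. Structural interventions that fix the mediators have hardness 1. The *effect* $\Delta$ is the total variation distance between the distributions of $Y$ given $X=+1$ and given $X=-1$.

To measure imitation we need a system to be imitated. Fix an integer $q\ge2$ and a number $c$ with $1/(q+1)<c<1$. The *benchmark* of strength $\delta\in[0,1]$ is the following system:

- $Y\in\{+1,-1\}$ and $\mathrm E(Y\mid X)=\delta X$.
- In each setting of the intervention variables, the mediators are independent of one another and of $(X,Y)$.
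- When $I_v$ is *off*, $M_v$ is uniform on $\{0,1,\dots,q\}$.
- When $I_v$ is *on*, $M_v$ takes the target value 0 with probability $c$, and is otherwise uniform on $\{1,\dots,q\}$.

In the benchmark, $X$ acts directly on $Y$ and the mediators play no part. As $c$ increases, the interventions run from idle to structural. We say that $G$ *counterfeits* the benchmark if some model on $G$ gives the same joint distribution of $Y$ and the mediators, for both values of $X$ and every setting of the intervention variables. No test on these data can then refute $G$. Let $\delta(G,c)$ be the supremum of the strengths that $G$ counterfeits.

**3. Results.** One might expect an effect to pass along a path only when all its interventions fail. An example with $c=1/2$ shows otherwise. For each mediator in a chain, let a latent coin select the one value of $X$ under which that mediator will hit. If it hits, its child, which also sees the coin, can infer $X$. If it misses, it reports $X$ encrypted with a latent key. The mediators look like independent noise and every intervention succeeds half the time, yet $Y$ can equal $X$ at any distance. What remains true is that the two values of $X$ must share the failures between them.

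> **Theorem 1.** Suppose every path from $X$ to $Y$ has at least $k$ mediators. Let $H$ be the event that, on some such path, at least half of the last $k$ mediators miss. In every model on $G$,
> $$\Delta\le \mathrm P(H\mid X=+1)+\mathrm P(H\mid X=-1).\tag{1}$$
> If also every variable has at most $d$ parents in $G$ and the hardness is at least $c>1/2$, then
> $$\Delta\le\frac{2c}{2c-1}\,\frac{\theta^k}{\sqrt k},\qquad \theta=2d\sqrt{c(1-c)}.\tag{2}$$
> (Proof in Appendix.)

For a converse we must describe exactly how failures can be shared. A *pattern* is a set $S\subseteq V$, thought of as the mediators that miss. Let $\pi$ be the distribution that includes each mediator independently with probability $1-c$. For $U\subseteq V$, let $R(U)$ be the members of $U$ that can be reached from $X$ by a path through $U$. We use three definitions:

- A pair of patterns $(S,S')$ is *admissible* if their symmetric difference lies in $R(S\cup S')$.
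- An admissible pair is *transmitting* if $R(S\cup S')$ contains a parent of $Y$.
- A family $F$ of patterns is *blocking* if no pair of its members, equal or distinct, is transmitting.

The *boundary* $\partial F$ consists of the patterns outside $F$ that form an admissible pair with a member of $F$. Let $h$ be the minimum of $\pi(\partial F)/\pi(F)$ over nonempty blocking families. One such family is $\{\varnothing\}$.

> **Theorem 2.** For every $G$,
> $$\frac{h}{3(1+h)}\le\delta(G,c)\le\min(1,h).$$
> Moreover, if $\delta<\delta(G,c)$, then every model on $G^+$ with the same state spaces whose distributions are sufficiently close to those of the benchmark of strength $\delta$ is reproduced exactly by a model on $G$. (Proof in Appendix.)

The two bounds differ by at most a factor of six. The second statement shows that counterfeiting does not depend on the exact independences of the benchmark. It occurs on an open set of the distributions that $G^+$ allows.

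> **Theorem 3.** Fix $d\ge1$, $q\ge2$, and $c\in(1/(q+1),1)$. Let $\delta_k$ be the supremum of $\delta(G,c)$ over graphs with at most $d$ parents per variable and at least $k$ mediators on every path from $X$ to $Y$. Put
> $$c_d=\tfrac12\left(1+\sqrt{1-1/d^2}\right).$$
> (a) If $c\le1/2$, then $\delta_k=1$ for all $k$.
>
> (b) If $1/2<c<c_d$, then $\inf_k\delta_k>0$.
>
> (c) If $c>1/2$ and $c\ge c_d$, then $\delta_k\to0$ and $\delta_k^{1/k}\to 2d\sqrt{c(1-c)}$.
>
> (Proof in Appendix.)

Suppose, for example, that the interventions succeed nine times in ten. With one mediator, $F=\{\varnothing\}$ gives $\delta\le1/9$. This is the instrumental inequality, and applying it to any one mediator of a longer chain gives the same number. In a chain of three mediators, however, the patterns with at most one miss form a blocking family of probability 0.972. Theorem 2 then gives $\delta<0.029$.

For chains we can also say exactly which direct effects of a many-valued cause remain counterfeitable at every distance.

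> **Theorem 4.** Let $X$ and $Y$ have any finite numbers of values, and let the benchmark use an arbitrary conditional distribution $W(y\mid x)$. Chains of every length counterfeit this benchmark if and only if $W$ is a mixture of functions from $X$ to $Y$ that each take at most $\lfloor1/c\rfloor$ values. (Proof in Appendix.)

A long confounded chain therefore loses its capacity in steps, at $c=\dots,1/4,1/3,1/2$.

Binary mediators have less room to hide a signal, and on a chain arbitrarily soft interventions suffice.

> **Theorem 5.** Let $G$ be a chain of $k$ mediators with values 0 and 1. Set the $I_v$ by independent fair coins, with target 1 when *on* and 0 when *off*. If the hardness is at least $c$, then $\Delta\le(3/2-c)^k$. (Proof in Appendix.)

Suppose that switching $I_v$ *on* raises the probability of $M_v=1$ by at least $\eta$, given $X$ and the earlier mediators and intervention variables. Then the hardness is at least $(1+\eta)/2$, and $\Delta\le(1-\eta/2)^k$. The linear dependence on $\eta$ cannot be improved. A chain in which each mediator takes its target with probability $\eta$, and otherwise copies its parent, has effect $(1-\eta)^k$.

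**4. Discussion.** If failures are decided by independent exogenous coins, both values of $X$ meet the same failures. An effect then needs a path on which every intervention fails, which gives the familiar percolation bound $\Delta\le(d(1-c))^k$. Confounding lowers the requirement from all the interventions on a path to half of them. Table 1 shows the cost.

TABLE 1. Hardness above which effects must decay exponentially with distance

| Failures | $d=1$ | $d=2$ | $d=3$ | General $d$ |
|---|---|---|---|---|
| Exogenous | 0 | 0.500 | 0.667 | $1-1/d$ |
| Arbitrarily confounded | 0.500 | 0.933 | 0.971 | $c_d\approx1-1/(4d^2)$ |

One cannot earn the first row by checking that the failures look independent. In our counterfeits they are exactly independent of each other, of the cause, and of the outcome.

Eberhardt and Scheines name two costs of parametric interventions: large conditioning sets and vulnerability to latent variables. For the task of refuting a long indirect explanation, neither cost arises when $c>c_d$. By (2), an effect of size $\Delta$ requires a path with $O(\log(2/\Delta))$ mediators, where the constant depends only on $c$ and $d$. For binary $Y$, inequality (1) involves just four probabilities, each conditional on $X$ alone. A violation by a margin $\varepsilon$ can thus be detected with $O(\varepsilon^{-2})$ samples, however many variables there are.

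The results have limits. A violation refutes $G$ without saying which edge is missing. The upper bounds hold for any latent structure, but the lower bounds in Theorems 2 and 3(b, c) use a latent variable shared by all mediators and the outcome. The graphs that attain the threshold also give $X$ many children. For $d\ge2$ we have not determined the threshold when latents are restricted to pairs of variables, or when the mediators are binary.

**Appendix: Proofs**

The first argument traces a path of disagreement between two coupled systems, as in van den Berg and Maes (1994). Encryption with latent keys follows Evans (2021). Bounding a boundary by routing paths with low congestion is the method of Jerrum and Sinclair (1989). The equation $\theta=1$ also marks the appearance of infinite paths with half their sites open in a tree, a case of first-passage percolation (Lyons and Pemantle 1992). Theorem 4 has an analogue in the zero-error limit of long relay channels (Niesen, Fragouli, and Tuninetti 2007). The proofs do not rely on these results.

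**Theorem 1 (proof).** Solve the equations twice, with $X=+1$ and $X=-1$, using the same $\lambda$ and the same intervention settings. Mark the two solutions by superscripts, and let $S^+,S^-$ be their patterns. Let $A=\{v:M_v^+\ne M_v^-\}$. The targets are the same in both solutions, so

$$S^+\triangle S^-\subseteq A\subseteq S^+\cup S^-.$$

Every member of $A$ has a parent in $A\cup\{X\}$. By acyclicity, $A\subseteq R(S^+\cup S^-)$. If $Y^+\ne Y^-$, then $Y$ has a parent in $A$. Hence:

$$(S^+,S^-)\text{ is always admissible, and is transmitting if }Y^+\ne Y^-.\tag{3}$$

When $Y^+\ne Y^-$, some path from $X$ to $Y$ has all its mediators in $S^+\cup S^-$. One of the two patterns contains at least half of the last $k$, so $H$ occurs in one of the solutions. Since $\Delta\le\mathrm P(Y^+\ne Y^-)$, this proves (1).

Counting backward from $Y$, there are at most $d^k$ choices for the last $k$ mediators. By sequential coupling, the hit indicators given $X$ dominate independent Bernoulli($c$) variables. Write $p=1-c$. The probability of at most $k/2$ hits among $k$ specified mediators is therefore at most

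$$\sum_{j\le k/2}\binom kj c^jp^{k-j}\le\binom{k}{\lfloor k/2\rfloor}(cp)^{k/2}\sum_{i\ge0}(p/c)^i\le\frac{(2\sqrt{cp})^k}{\sqrt k}\,\frac{c}{2c-1}.$$

A union bound gives (2). ∎

**Theorem 2 (proof).** *Upper bound.* Take a model that counterfeits strength $\delta$, switch all interventions *on*, and let $F$ be blocking. By (3),

$$Y^+\mathbf 1_F(S^+)-Y^-\mathbf 1_F(S^-)\le\mathbf 1_{\partial F}(S^+)+\mathbf 1_{\partial F}(S^-).$$

Indeed, the left side vanishes unless exactly one pattern is in $F$, and then the other is in $\partial F$. Taking expectations gives $2\delta\pi(F)\le2\pi(\partial F)$.

*A sufficient condition.* Suppose $w$ and $a$ are functions on ordered pairs of patterns such that:

1. $w$ is nonnegative, symmetric, and supported on admissible pairs, and $\sum_{S'}w(S,S')\le\pi(S)$.
2. $|a|\le w$, and $a(S,S')=-a(S',S)$ unless the pair is transmitting.
3. $\sum_{S'}a(S,S')=\delta\pi(S)$ for every $S$.

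We claim that $G$ counterfeits strength $\delta$. Increase $w$ on the diagonal until its row sums equal $\pi$, so that $w$ is a probability distribution. Let $\lambda$ contain the following independent components: a pair $(S^+,S^-)$ drawn from $w$; uniform keys $K_v$ modulo $q$; coins $C_v$ that equal 1 with probability $1/((q+1)c)$; and noise for $Y$. Represent residues modulo $q$ by $1,\dots,q$, and put $R=R(S^+\cup S^-)$.

Given $X=x$, mediator $v$ outputs 0 if $v\notin S^x$ and either $I_v$ is *on* or $C_v=1$. Otherwise it outputs $K_v+(x+1)/2$ modulo $q$ if $v\in R$, and $K_v$ if $v\notin R$.

These rules respect $G$. Outside $R$ the patterns agree, so the rule does not involve $x$. For $v\in R$, the output together with $\lambda$ reveals $x$. A nonzero output can be decrypted, and the output 0 is possible for at most one $x$, because $v\in S^+\cup S^-$. Every member of $R$ has a parent in $R\cup\{X\}$, so by induction it can compute $x$.

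Given the pair, let $Y\in\{+1,-1\}$ have mean

$$x\,a(S^x,S^{-x})/w(S^+,S^-).$$

If the pair is transmitting, $Y$ can compute $x$ from a parent. If not, condition 2 makes this mean the same for both $x$.

For each $x$, the pattern $S^x$ has distribution $\pi$, and condition 3 gives $\mathrm E(Y\mid X=x,S^x)=\delta x$. So $Y$ is independent of $S^x$ given $X=x$. Given the pair, $Y$, and the coins, the keys make the nonzero outputs independent and uniform. Finally, a mediator outputs 0 with probability $c$ when *on* and $1/(q+1)$ when *off*, independently of the others. This is the benchmark in every setting.

*Lower bound.* Put $\delta=h/(3(1+h))$. Form a network with a source, a sink, and nodes $S_{\rm in},S_{\rm out},S_{\rm end}$ for each pattern. Its arcs are:

- source $\to S_{\rm in}$, with capacity $\delta\pi(S)$;
- $S_{\rm in}\to S_{\rm out}$ and $S_{\rm end}\to$ sink, each with capacity $\pi(S)/3$;
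- $S_{\rm out}\to S'_{\rm in}$ for admissible pairs and $S_{\rm out}\to S'_{\rm end}$ for transmitting pairs, with infinite capacity.

Consider a cut of finite capacity. Let $U$ and $T$ be the families of patterns whose in-nodes and end-nodes, respectively, are on the source side. Let $F$ be the members of $U$ whose out-nodes are also there, and put $Z=(U\setminus F)\cup T$. The capacity of the cut is at least

$$\delta(1-\pi(U))+\pi(Z)/3.$$

All admissible partners of members of $F$ lie in $U$, and all their transmitting partners lie in $T$. Thus $F'=F\setminus T$ is blocking and $\partial F'\subseteq Z$, which gives $\pi(Z)\ge h\pi(F')$. Since $U\subseteq F'\cup Z$, we get $h\pi(U)\le(1+h)\pi(Z)$. The capacity is therefore at least $\delta$.

By the max-flow min-cut theorem, some flow saturates every source arc. Let $g(S,S')$ be its value on $S_{\rm out}\to S'_{\rm in}$, and $t(S,S')$ its value on $S_{\rm out}\to S'_{\rm end}$. Set

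$$w=g+g^\top+t+t^\top,\qquad a=g-g^\top+t.$$

Each of $g+t$, $g^\top$, and $t^\top$ has row sums at most $\pi/3$, which gives condition 1. Condition 2 is immediate, and condition 3 is conservation of flow.

*Nearby models.* Let $Q(G)$ be the set of arrays $\mathrm P(m,y\mid x,\text{intervention settings})$ produced by models on $G$. It is the convex hull of the finitely many deterministic models. The benchmark of strength 0 arises by drawing every entry of every function table independently, from a distribution with full support. It gives positive weight to every deterministic model, so it lies in the relative interior of $Q(G)$. By convexity, so does every benchmark with $\delta<\delta(G,c)$. It remains to show that $Q(G)$ and $Q(G^+)$ have the same affine hull. As the arrays are normalized, equality of their linear spans suffices.

Regard each state space as a cyclic group, and take spans over $\mathbb C$. The conditional distributions of one variable given its measured parents and its intervention variable, if any, span the functions whose sum over that variable is constant. A basis consists of the constant 1 and the products $\chi\psi$, where $\chi$ is a nontrivial character of the variable and $\psi$ is any character of those inputs. The span of $Q(G)$ is generated by products with one such factor for each variable in $V\cup\{Y\}$, and likewise for $G^+$.

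Take a product for $G^+$ in which the factor of $Y$ involves a nontrivial character of $X$. Since $\delta(G,c)>0$, there is a path from $X$ to $Y$ in $G$. Proceed backward along it. Whenever a mediator has factor 1, replace that factor by a nontrivial character $\chi$ of the mediator, and multiply its successor's $\psi$ by $\bar\chi$. The product is unchanged. The first mediator now has a nonconstant factor, into which we can move the character of $X$. The result is a product for $G$, so the spans agree. ∎

**Theorem 3 (proof).** Part (a) follows from Theorem 4, which is proved independently below. For $c>1/2$, the condition $c\ge c_d$ is equivalent to $\theta\le1$, so (2) gives the upper bounds in (c). We turn to the lower bounds.

*A criterion.* Suppose there is a finite random sequence of patterns $S_0,S_1,\dots$ in which $S_0\sim\pi$, consecutive pairs are admissible, and the last pair is transmitting. Suppose also that the expected number of visits to each $S$ after time 0 is at most $C\pi(S)$. A sequence that starts in a blocking family $F$ must leave it, and it first does so by entering $\partial F$. Hence $\pi(F)\le C\pi(\partial F)$. Thus $h\ge1/C$, and Theorem 2 gives

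$$\delta(G,c)\ge\frac1{3(C+1)}.\tag{4}$$

*The graphs.* Fix an even $L\ge2$ and put

$$p=1-c,\qquad D=d^L,\qquad \beta=\binom L{L/2}(cp)^{L/2}\le\tfrac12 .$$

Let $T_n$ be a tree of mediators with $nL$ layers, directed toward its root. Mediators in the first layer have $X$ as their only parent, and every other mediator has $d$ parents. Obtain $G_n$ by adding an edge from the root to $Y$.

The last $L$ layers form the *cap* of $T_n$. The rest consists of $D$ numbered *branches*, each a copy of $T_{n-1}$. Branch $i$ is joined to the root by a *route* $\gamma_i$ of $L$ mediators in the cap. For $n=1$ the branches are empty, and each path through the cap serves as the route of $d$ of them.

Call the only pattern on $T_0$ *ready*, with empty *spine*. A pattern on $T_n$ is *ready* if some branch is ready and, for the least such $i$, the pattern contains exactly half of $\gamma_i$. Its spine is the spine of branch $i$ followed by $\gamma_i$. To *flip* a ready pattern is to complement it on its spine.

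By induction, the flipped pattern is ready and has the same spine: branch $i$ stays ready, the other branches are untouched, and the pattern still contains half of $\gamma_i$. Flipping also preserves the size of a pattern. It is therefore a $\pi$-preserving involution on the ready patterns. A ready pattern and its flip together cover the spine and differ only there, so they form a transmitting pair in $G_n$.

*The sequence.* The following procedure makes any pattern on $T_n$ ready.

1. If no branch is ready, choose one uniformly and apply the procedure to it. This never happens for $n=1$.
2. Let $i$ be the least ready branch. In one move, flip that branch and add all of $\gamma_i$ to the pattern.
3. In another move, flip the branch back and replace the pattern on $\gamma_i$ by a uniformly chosen half of $\gamma_i$.

In steps 2 and 3, all changes lie on the path formed by the branch's spine and $\gamma_i$. The patterns before and after the move together cover that path, which begins at a child of $X$. So these moves are admissible. A move admissible within a branch is also admissible in the whole tree.

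*Counting visits.* Start the procedure from $\pi$, and take all densities relative to $\pi$. Let $t_n$ be the density of the final pattern. Let $u_n(S)\pi(S)$ be the expected number of moves that produce $S$. Define $\kappa=1+p^{-L}$, $B_0=0$, and

$$B_n=\frac{1+B_{n-1}/D}{\beta}=\frac1\beta\sum_{j=0}^{n-1}(\beta D)^{-j}.$$

We prove by induction that $t_n\le B_n$ and $u_n\le2\kappa B_n$. Since the procedure is never called on $T_0$, we may put $t_0=u_0=0$.

After step 1 the cap is still distributed according to $\pi$, independently of the branches. The branch patterns $(S^{(1)},\dots,S^{(D)})$ have density at most

$$1+\frac1D\sum_i t_{n-1}(S^{(i)})\prod_{j\ne i}\mathbf 1[S^{(j)}\text{ is not ready}].$$

Since $t_{n-1}$ vanishes on patterns that are not ready, at most one term of the sum is nonzero. The density is thus at most $1+B_{n-1}/D=\beta B_n$.

Step 2 applies a $\pi$-preserving involution to the branches. Given the branches, it leaves the cap with density at most $p^{-L}$. Step 3 restores the branches and leaves the cap with conditional density at most $1/\beta$. Hence $t_n\le B_n$. Together these two moves contribute at most $\kappa B_n$ to $u_n$, and they contribute nothing at patterns with no ready branch.

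The moves of step 1 contribute at most

$$\frac1D\sum_i u_{n-1}(S^{(i)})\prod_{j\ne i}\mathbf 1[S^{(j)}\text{ is not ready}].$$

At a pattern with no ready branch, this is at most $2\kappa B_{n-1}\le2\kappa B_n$. At any other pattern, at most one term is nonzero, so it is at most $2\kappa B_{n-1}/D\le2\kappa\beta B_n\le\kappa B_n$. In both cases $u_n\le2\kappa B_n$.

*Conclusion.* Append a flip of the final pattern. This move is transmitting and adds density at most $B_n$. So (4) applies with $C=(2\kappa+1)B_n$, and

$$\delta(G_n,c)\ge\frac1{6(\kappa+1)B_n}.$$

By Stirling's formula, $(\beta D)^{1/L}\to\theta$ as $L\to\infty$. If $\theta>1$, choose $L$ with $\beta D>1$. Then $B_n$ is bounded, which proves (b).

If $\theta\le1$, then $\beta D<1$ and $B_n\le n\beta^{-1}(\beta D)^{-n}$. Taking $n=\lceil k/L\rceil$ gives $\liminf_k\delta_k^{1/k}\ge(\beta D)^{1/L}$. Letting $L\to\infty$ completes (c). ∎

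**Theorem 4 (proof).** Put $r=\lfloor1/c\rfloor$, so that $c>1/(r+1)$ and $r\le q$. Suppose a chain of $k$ mediators counterfeits the benchmark. Switch all interventions *on* and solve the equations for each of the $m$ values of $X$, using the same $\lambda$. By Hoeffding's inequality, every solution has more than $k/(r+1)$ hits, except with probability at most

$$m\exp\!\left(-2k\left(c-\tfrac1{r+1}\right)^2\right).$$

Outside this exceptional event, among any $r+1$ solutions two hit at the same mediator. They agree from there on, and so have the same outcome. Thus the random function $x\mapsto Y^x$ takes at most $r$ values with probability tending to 1. Mixtures of such functions form a closed set, which must contain $W$.

Conversely, suppose $W$ is such a mixture. Let $\lambda$ contain a function $\varphi$ drawn from it, with its values labeled by distinct elements of $\{1,\dots,r\}$. Let $\lambda$ also contain keys $K_v$ and coins $C_v$ as before, and independent variables $J_v$ that take each value in $\{1,\dots,r\}$ with probability $c$ and are otherwise 0.

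The first mediator computes the label $s$ of $\varphi(X)$. Mediator $v$ outputs 0 if $J_v=s$ and either $I_v$ is *on* or $C_v=1$. Otherwise it outputs $K_v+s$ modulo $q$. In both cases its child can recover $s$, so $Y$ can output $\varphi(X)$. Given $X$ and $\varphi$, the mediators have the benchmark distribution in every setting. ∎

**Theorem 5 (proof).** Given $\lambda$, the independent intervention variables make the mediators a Markov chain. Let $a_v(\lambda)$ be the absolute difference between the probabilities of $M_v=1$ under the two values of its parent. Such differences multiply along a binary Markov chain, so $\Delta\le\mathrm E\prod_v a_v$. Each $a_v$ is 0, $1/2$, or 1. It equals 1 only if $f_v$ ignores $I_v$ at both parent values.

Fix $X=x$, and let $b_v$ be $1/2$ if $v$ hits and $3/2$ if it misses. Condition on $\lambda$ and the earlier intervention variables. The mean of $b_v$ is 1 if $f_v$ ignores $I_v$ at the current parent value, and it is always at least $1/2$. It is therefore at least $a_v$. Successive conditioning gives $\mathrm E\prod_v a_v\le\mathrm E\prod_v b_v$.

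Conditional only on which mediators hit earlier in the ordering that defines hardness, the mean of $b_v$ is at most $3/2-c$. Hence $\mathrm E\prod_v b_v\le(3/2-c)^k$. ∎
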